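# Approximately Solving Linear Systems with Two Nonzeros per Column in Nearly Linear Arithmetic Time, Whatever the Condition Number: A Link-Cut Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real matrix with $m$ columns and at most two nonzeros in each. The matrices $AA^\top$ include graph Laplacians and the matrices that arise in generalized network flow. Known nearly linear solvers for this class pay for the logarithm of the condition number, which can be linear in the dimension even for entries in $\{0,1,-2\}$.

We remove this dependence. Our randomized algorithm uses $O(m\log^2m\,\log(m/(\epsilon\delta)))$ exact arithmetic operations, whatever the entries of $A$. With probability $1-\delta$, it solves the minimum-norm problem, the least-squares problem and consistent systems in $AA^\top$ to relative error $\epsilon$. When the entries of $A$ are integers bounded by a constant, it also projects a vector $z$ of $O(\log m)$-bit integers onto the row space, to error $\epsilon\|z\|$, in $m\operatorname{polylog}(m/(\epsilon\delta))$ bit operations.

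On an ordinary graph the algorithm repeats one step: add a random edge to a spanning tree, cancel the voltage around the resulting cycle, and delete a random edge of that cycle. It uses no low-stretch tree, sparsifier or diagonal scaling.

## 1 Introduction

Effective resistances, hitting times and the Kemeny constant are all determined by the pseudoinverse of a graph Laplacian. One line of work estimates them from random spanning trees. Li, Liao, Li and Wang [1] compare the paths of a sampled tree with a fixed system of paths. When the graph changes, they repair a sample by a *link-cut* operation, which adds an edge and deletes another from the cycle it creates. These primitives are simple, but the resulting estimate is an average. Its cost grows as $\epsilon^{-2}$, and the bound in [1] also grows with the diameter and the average degree.

We show that tree paths and link-cut operations suffice to apply the pseudoinverse at a cost logarithmic in $1/\epsilon$. They also do so on a class of matrices where the existing solvers leave a gap.

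Call $A\in\mathbb R^{n\times m}$ *2-sparse* if each column has at most two nonzeros. The matrices $AA^\top$ include the symmetric diagonally dominant matrices and the symmetric M-matrices [2], and they arise in interior point methods for generalized flow [3, 4, 5]. Slightly larger classes are as hard as general linear systems [6].

The fast solvers for 2-sparse matrices [3, 7] first rescale $AA^\top$ to make it diagonally dominant, at a cost that depends on the logarithm of its condition number. That logarithm can be $\Omega(n)$ for small integer entries (Example 1). To our knowledge, no operation count that is subquadratic in $n$ and independent of the entries was known, even for $m=O(n)$.

Our algorithm combines the cycle update of Kelner, Orecchia, Sidford and Zhu [8] with the link-cut Markov chain [9, 10]. If each update used a fresh random tree, it would remove a $1/d$ fraction of the squared error in expectation, where $d$ is the dimension of the cycle space. A fresh tree is too expensive, and along the chain the error is correlated with the tree that produced it. We prove that this correlation costs only a factor $O(\log d)$ in the rate. The contributions are as follows.

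**A Solver Independent of the Entries.** For every 2-sparse $A$, we build an approximate pseudoinverse that can be applied in $O(m\log^2m\,\log(m/(\epsilon\delta)))$ exact arithmetic operations. With probability $1-\delta$ it has relative error $\epsilon$ for all right-hand sides at once (Theorem 4.2).

**Nearly Linear Bit Complexity.** The iteration consists of plane rotations and small orthogonal projections. It therefore projects onto the row space using only $O(\log(m/(\epsilon\delta\eta)))$-bit mantissas, provided every cycle gain equals 1 or differs from 1 by at least $\eta$ (Theorem 4.3). For integer entries bounded by a constant, one can take $\eta=m^{-O(1)}$.

**Applications.** In the arithmetic model we obtain leverage scores of 2-sparse matrices in nearly linear time for fixed accuracy. We also obtain a tree-based estimator of the Kemeny constant whose cost does not depend on the diameter or the weights (Section 5).

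## 2 Preliminaries

### 2.1 Notations and Concepts

| Notation | Description |
|---|---|
| $A$, $A^\dagger$ | An $n\times m$ matrix with no zero row or column, $m\ge2$, and its pseudoinverse |
| $V$, $d$, $\Pi$ | The kernel of $A$, its dimension, and the projector $I-A^\dagger A$ onto it |
| $V_S$, $\Pi_S$ | The vectors of $V$ that vanish on $S\subseteq[m]$, and the orthogonal projector onto them |
| $T$, $B$ | A basis of columns, and its complement |
| $\mathbf 1_j$ | The $j$-th coordinate vector |

Outside Section 4.2, an *operation* is an exact arithmetic operation, square root or comparison, or the drawing of a uniform number in $[0,1]$.

**Gain graphs.** View the rows of a 2-sparse matrix as vertices. A column with one nonzero is a *half-edge*. A column $\alpha\mathbf 1_u+\beta\mathbf 1_v$ is an *edge*, and its *gain* from $u$ to $v$ is $-\beta/\alpha$. The gain $\gamma(C)$ of an oriented cycle is the product of the gains along it.

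When $A$ has full row rank, a *basis* is a set $T$ of $n$ columns such that $A_T$ is invertible. Each connected component of a basis has as many columns as vertices. It therefore consists of a tree and one *extra* column.

**Lemma 2.1 (Preprocessing).** *For 2-sparse $A$, in $O(m)$ operations one can delete rows to reach full row rank without changing the kernel, and find a basis. For any basis $T$, systems in $A_T$ and $A_T^\top$ can be solved in $O(n)$ operations.*

*Proof.* Take a rooted spanning tree of each component. Propagate from the root the vector $\phi$ that has root value 1 and is orthogonal to the tree columns. Any column of the component that is not orthogonal to $\phi$ can serve as the extra column. If there is none, $\phi$ expresses the root row through the other rows. Delete that row, and the tree columns form a basis of the component.

To solve in $A_T$, treat the coefficient of the extra column as a parameter, substitute from the leaves, and solve the root equation. For $A_T^\top$, treat the root value as a parameter, substitute towards the leaves, and solve the equation of the extra column. ∎

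From now on $A$ has full row rank unless stated otherwise. We assume $d=m-n\ge1$, since Lemma 2.1 solves the case $d=0$ exactly.

**Random bases.** For a $d$-set $B$ with complement $T$, let
$$\mu(B)=\det\Pi[B,B]=\det(A_T)^2/\det(AA^\top).$$
The second equality is Sylvester's determinant identity. For a graph, $T$ is a random spanning tree, weighted by the product of its conductances.

Draw $B\sim\mu$ and list its elements in uniformly random order. Let $S_k$ consist of the first $d-k$ elements, so that $S_d=\emptyset$, $S_0=B$ and $\dim V_{S_k}=k$. Gram–Schmidt applied to the vectors $\Pi\mathbf 1_j$ gives the standard chain rule [11]: given $S_k=S$, the next element is $j$ with probability $\|\Pi_S\mathbf 1_j\|^2/k$. Writing $w_j=\Pi_S\mathbf 1_j/\|\Pi_S\mathbf 1_j\|$ and $P_j=w_jw_j^\top$, we have
$$\Pi_{S+j}=\Pi_S-P_j,\qquad \mathbb E_jP_j=\Pi_S/k.\tag{1}$$
Pairing with a unit vector and applying Cauchy–Schwarz gives, for arbitrary vectors $x_j$,
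$$\|\mathbb E_jP_jx_j\|^2\le \mathbb E_j\|x_j\|^2/k.\tag{2}$$

**Definition 2.2 (Link-Cut Step).** Given a basis $T$, choose $e\notin T$ uniformly. The kernel vectors supported on $T+e$ form a line. Let $c$ be a unit vector on this line, called the *circuit vector*. Choose $e'$ with probability $c_{e'}^2$, and replace $T$ by $T+e-e'$. The choice $e'=e$ is allowed.

With $S=B-e$ we have $\Pi_S=cc^\top$. By the chain rule with $k=1$, the new complement has law $\mu$ conditioned on containing $S$. Thus the complements follow the down-up walk of $\mu$.

**Fact 2.3 (Mixing [10, Theorem 1]).** *For a distribution on $d$-sets with a log-concave generating polynomial, the down-up walk from any point of the support is within total variation distance $\delta$ of stationarity after $O(d\log(d/\delta))$ steps.*

This applies to $\mu$, because determinantal measures are strongly Rayleigh [12] and hence have log-concave generating polynomials.

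### 2.2 Existing Methods and Their Limitations

**Tree Sampling Methods.** The estimator of [1] averages $O(\Delta^2\bar d^{\,2}/\epsilon^2)$ independent trees, where $\Delta$ is the diameter and $\bar d$ is the average degree. This rules out high accuracy in nearly linear time.

**Laplacian Solvers.** Nearly linear solvers use low-stretch trees and sparsifiers [8, 13, 14] or randomized elimination [15]. They require diagonal dominance.

**Scaling Methods.** Daitch and Spielman [3] reduce symmetric M-matrices with a given 2-sparse factorization to the diagonally dominant case. Ahmadinejad, Jambulapati, Saberi and Sidford [7] handle all matrices of factor width two, without being given the factorization. Both running times depend on the logarithm of the condition number. Conjugate gradients and Gaussian elimination avoid this dependence in exact arithmetic, but their bounds are at least quadratic in $n$.

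**Example 1.** Take the columns $\mathbf 1_i-2\cdot\mathbf 1_{i+1}$ for $i<n$, together with $\mathbf 1_n$. The vector $x_i=2^{-i}$ has $\|A^\top x\|=2^{-n}$, so $AA^\top$ has condition number at least $4^{n-1}$. This particular system is easy, but any matrix containing it as a diagonal block is at least as badly conditioned. Small entries therefore do not make the bounds of [3, 7] nearly linear.

## 3 The Link-Cut Solver

This section bounds the number of link-cut steps. We first prove an inequality for vector-valued functions of a random basis, and then derive the algorithm from it. Sparsity is not used until Section 4.

### 3.1 A Contraction Inequality

Let $f$ be a function from the support of $\mu$ to $V$, and write $f_S=\mathbb E[f(B)\mid S\subseteq B]$. A link-cut step averages $f$ over one element. The solver then removes the component along the circuit vector. Together these two actions shrink every $f$.

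**Theorem 3.1 (Contraction).** *Let $\Lambda=d(14\ln d+44)$. For every such $f$,*
$$\mathbb E\|(I-\Pi_{S_1})f_{S_1}\|^2\le(1-1/\Lambda)\,\mathbb E\|f(B)\|^2 .$$

The sequence $f_{S_d},\dots,f_{S_0}$ is a martingale. For a prefix $S$ with next element $j$, put
$$g_j=f_{S+j}-f_S,\qquad t_S=\mathbb E_jP_jg_j .$$
For $1\le k\le d$, define
$$v_k=\mathbb E\|f_{S_{k-1}}-f_{S_k}\|^2,\qquad a_k=\tfrac1k\,\mathbb E\|\Pi_{S_k}f_{S_k}\|^2,\qquad \tau_k=\mathbb E\|t_{S_k}\|^2 .$$

The loss in one step is $v_1+a_1$. The vectors $t_S$ measure the correlation between $f$ and the directions $w_j$. Lemma 3.2 bounds their total size by $O(v_1)$. Lemma 3.3 uses them to compare $a_1$ with $a_d$, which determines the norm of the mean of $f$.

**Lemma 3.2.** *For $1\le k<d$, we have $v_{k+1}\le v_k$ and*
$$\tau_k\le\tau_{k+1}+14(v_k-v_{k+1})/k .$$

*Proof.* Condition on $S_{k+1}=S$. Put $K=k+1$, $\rho=K/k\le2$ and $t=t_S$. The next two elements $i,j$ are exchangeable, and each has law $\pi_j=\|\Pi_S\mathbf 1_j\|^2/K$. The symbols $w_j,P_j,g_j$ refer to the prefix $S$.

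Let $\chi=\langle w_i,w_j\rangle$ and $P_{j|i}=\Pi_{S+i}-\Pi_{S+i+j}$. The chain rule gives
$$\Pr[j\mid i]=\rho\pi_j(1-\chi^2),\qquad (1-\chi^2)P_{j|i}=\Pi_{S+i}P_j\Pi_{S+i}.\tag{3}$$

*Step 1: the drop in variance.* Let $R=f_{S+i+j}-f_S-g_i-g_j$, which is symmetric in $i$ and $j$. The second martingale increment is $g_j+R$, and it has mean zero given $i$. Since $\sum_j\pi_jg_j=0$, equation (3) yields
$$\mathbb E[R\mid i]=u_i:=\rho\sum_j\pi_j\chi^2g_j .$$

For each coordinate $l$, let $G_l=\sum_j\pi_jg_j(l)P_j$. Set
$$\theta=\sum_l\|G_l\|_F^2=\sum_{i,j}\pi_i\pi_j\chi^2\langle g_i,g_j\rangle,\qquad\sigma=\mathbb E\|R\|^2 .$$
Then $\mathbb E\langle g_j,R\rangle=\mathbb E\langle g_j,u_j\rangle=\rho\theta$, so
$$\lambda:=\mathbb E\|g_j+R\|^2-\mathbb E\|g_i\|^2=\sigma+2\rho\theta\ge0 .$$
The average of $\lambda$ over $S$ is $v_k-v_{k+1}$, which proves the first claim. Put $Y=\sqrt\sigma+\sqrt{\rho\theta}$. Cauchy–Schwarz gives $Y^2\le\frac32\lambda$.

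*Step 2: expanding $t_{S+i}$.* Define
$$h_i=\sum_j\pi_jP_jP_ig_j=\sum_lw_i(l)\,G_lw_i,\qquad r_i=\mathbb E[P_{j|i}R\mid i].$$
Note that $u_i(l)=\rho\,w_i^\top G_lw_i$. Hence both $\|h_i\|^2$ and $\|u_i\|^2/\rho^2$ are at most $\sum_l\|G_lw_i\|^2$. By (1) and (2),
$$\mathbb E\|h_i\|^2\le\theta/K,\qquad \mathbb E\|u_i\|^2\le\rho^2\theta/K,\qquad\mathbb E\|r_i\|^2\le\sigma/k.\tag{4}$$

By (3),
$$t_{S+i}=\mathbb E[P_{j|i}(g_j+R)\mid i]=\rho\,\Pi_{S+i}t+\zeta_i,\qquad \zeta_i:=r_i-\rho\,\Pi_{S+i}h_i .$$
The vector $\zeta_i$ lies in $V_{S+i}$, and (4) gives $\mathbb E\|\zeta_i\|^2\le Y^2/k$. Also $\mathbb E\|\Pi_{S+i}t\|^2=\|t\|^2/\rho$. Therefore
$$\mathbb E\|t_{S+i}\|^2\le\rho\|t\|^2+2\rho\,\mathbb E\langle t,\zeta_i\rangle+Y^2/k.\tag{5}$$

*Step 3: the cross term.* By (1), $\mathbb Eh_i=t/K$. Since $P_iP_jP_i=\chi^2P_i$, we have $\rho P_ih_i=P_iu_i$. Moreover,
$$\mathbb E\langle t,r_i\rangle=\mathbb E\langle(P_{j|i}-P_j)t,R\rangle+\mathbb E\langle P_jt,u_j\rangle .$$
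These three identities give
$$\mathbb E\langle t,\zeta_i\rangle=-\|t\|^2/k+2\,\mathbb E\langle P_it,u_i\rangle+\mathbb E\langle(P_{j|i}-P_j)t,R\rangle.\tag{6}$$
By (1) and (4), $\mathbb E\langle P_it,u_i\rangle\le\|t\|\sqrt\theta/k$.

For the last term, let $Q$ project onto the plane spanned by $w_i$ and $w_j$. On this plane, $P_{j|i}-P_j$ has eigenvalues $\pm\chi$ and $P_i+P_j$ has eigenvalues $1\pm\chi$. So $(P_{j|i}-P_j)^2=\chi^2Q$ and $(1-\chi^2)Q\preceq2(P_i+P_j)$. Using (3), and then (1) twice,
$$\mathbb E\|(P_{j|i}-P_j)t\|^2\le4\rho\sum_{i,j}\pi_i\pi_j\chi^2\langle w_i,t\rangle^2=\frac{4\rho\|t\|^2}{K^2}\le\frac{4\|t\|^2}{k^2}.$$
The last term of (6) is thus at most $2\|t\|\sqrt\sigma/k$, and
$$k\,\mathbb E\langle t,\zeta_i\rangle\le-\|t\|^2+2\|t\|Y\le-\tfrac12\|t\|^2+2Y^2 .$$

Substituting in (5),
$$\mathbb E\|t_{S+i}\|^2\le\rho\left(1-\tfrac1k\right)\|t\|^2+(4\rho+1)Y^2/k\le\|t\|^2+14\lambda/k .$$
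Averaging over $S$ proves the second claim. ∎

**Lemma 3.3.** *For $1\le k<d$,*
$$\sqrt{a_{k+1}}\le\sqrt{a_k}+\sqrt{(k+1)\tau_{k+1}}\,/\,k .$$

*Proof.* Let $S=S_{k+1}$ and $p=\Pi_Sf_S$. By (1) and $\mathbb E_jg_j=0$,
$$\mathbb E_j\langle\Pi_{S+j}f_{S+j},\Pi_{S+j}p\rangle=\mathbb E_j\langle f_S+g_j,\,p-P_jp\rangle=\tfrac k{k+1}\|p\|^2-\langle t_S,p\rangle .$$
Average over $S$. Since $\mathbb E\|\Pi_{S+j}p\|^2=ka_{k+1}$, the left side is at most $k\sqrt{a_ka_{k+1}}$. The right side is at least $ka_{k+1}-\sqrt{(k+1)\tau_{k+1}a_{k+1}}$. Divide by $k\sqrt{a_{k+1}}$; if this is zero, the claim is trivial. ∎

*Proof of Theorem 3.1.* By (2), $\tau_d\le v_d/d$. Iterating Lemma 3.2 and summing,
$$\sum_{k=1}^d\tau_k\le d\tau_d+14\sum_{k=1}^{d-1}(v_k-v_{k+1})\le14v_1 .$$
We have $\sum_{k<d}(k+1)/k^2\le\ln d+3$. Lemma 3.3 and two applications of Cauchy–Schwarz give
$$a_d\le\Big(\sqrt{a_1}+\sqrt{14(\ln d+3)v_1}\Big)^2\le(14\ln d+43)(a_1+v_1).$$

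Since $f_\emptyset\in V$, we have $\|f_\emptyset\|^2=da_d$. Martingale increments are orthogonal, so
$$\mathbb E\|f(B)\|^2=\sum_kv_k+da_d\le d(v_1+a_d)\le\Lambda(a_1+v_1).$$
Finally, $\mathbb E\|(I-\Pi_{S_1})f_{S_1}\|^2=\mathbb E\|f(B)\|^2-v_1-a_1$. ∎

### 3.2 The Algorithm

**High-Level Idea.** To solve $Ay=b$ with minimum norm, start from the solution supported on a random basis. Its error lies in $V$. Then run the walk, and at each step remove from $y$ its component along the circuit vector. This preserves $Ay$.

> **Algorithm 1: LinkCutSolve$(A,\epsilon,\delta)$**
>
> 1. From any basis, make $O(d\log(3d/\delta))$ link-cut steps, enough for distance $\delta/3$ in Fact 2.3. Call the resulting basis $T_0$.
> 2. Let $H$ be the right inverse of $A$ with rows $A_{T_0}^{-1}$ on $T_0$ and zero rows elsewhere.
> 3. Make $N=\lceil\Lambda\ln(9m^3/(\epsilon\delta)^2)\rceil$ further steps, and record their entering and leaving columns. Let $c_1,\dots,c_N$ be their circuit vectors.
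> 4. Return $F=W_NH$, where $W_N=(I-c_Nc_N^\top)\cdots(I-c_1c_1^\top)$. The map is represented by $T_0$ and the record.

**Example 2.** For a connected graph with resistances $r_e$, take the columns $(\mathbf 1_u-\mathbf 1_v)/\sqrt{r_e}$ and delete one row. Then $y_e/\sqrt{r_e}$ is a flow of energy $\|y\|^2$, and $Hb$ routes the demands along a spanning tree. One step does three things:

1. It adds a uniformly random non-tree edge.
2. It pushes flow around the new cycle until the voltage drops sum to zero.
3. It deletes a cycle edge with probability proportional to its resistance.

**Theorem 3.4 (Convergence).** *If the walk starts from $\mu$, then $\mathbb E\|W_N\Pi\|_F^2\le d(1-1/\Lambda)^N$ for every $N\ge0$.*

*Proof.* Consider the matrix-valued functions $X(B)$ with $X=\Pi X\Pi$, under the inner product $\mathbb E\operatorname{Tr}(X(B)^\top X'(B))$. Let $S$ be $B$ with a uniform element removed, and define
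$$\widehat X(S)=(I-\Pi_S)X_S(I-\Pi_S),\qquad(\mathcal TX)(B)=\mathbb E[\widehat X(S)\mid B].$$
Then $\langle X',\mathcal TX\rangle=\mathbb E\operatorname{Tr}(\widehat{X'}(S)^\top\widehat X(S))$, so $\mathcal T$ is self-adjoint and positive semidefinite. Theorem 3.1, applied to each column of $X$, gives
$$\langle X,\mathcal TX\rangle\le\mathbb E\|(I-\Pi_S)X_S\|_F^2\le(1-1/\Lambda)\langle X,X\rangle .$$

Let $X_N(B)$ be the expectation of $\Pi W_N^\top W_N\Pi$ for the walk started at $B$. The projector $\Pi$ commutes with every $\Pi_S$, so conditioning on the first step gives $X_N=\mathcal TX_{N-1}$, with $X_0\equiv\Pi$. Hence
$$\mathbb E\|W_N\Pi\|_F^2=\langle X_0,\mathcal T^NX_0\rangle\le d(1-1/\Lambda)^N. \qquad ∎$$

**Theorem 3.5 (Error Bound of Algorithm 1).** *The output always satisfies $AFA=A$. With probability at least $1-\delta$, it satisfies $\|FA-A^\dagger A\|_F\le\epsilon$.*

*Proof.* Each $c_s$ lies in $V$. So $AW_N=A$, and $W_N$ fixes $V^\perp$ pointwise. Together with $AH=I$, this gives $AFA=A$ and
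$$HA=A^\dagger A+\Pi HA,\qquad FA-A^\dagger A=(W_N\Pi)(\Pi HA).$$

At a cost of $\delta/3$ in probability, assume that $T_0$ is stationary. For $i\in T_0$ and $e\notin T_0$, Cramer's rule gives
$$(HA)_{ie}^2=\det(A_{T_0-i+e})^2/\det(A_{T_0})^2 .$$
The columns of $HA$ indexed by $T_0$ contribute $n=\|A^\dagger A\|_F^2$ to $\|HA\|_F^2$. Therefore $\|\Pi HA\|_F^2$ is the sum of the displayed ratios. Each basis is one exchange away from at most $nd$ others, so $\mathbb E\|\Pi HA\|_F^2\le nd$.

Apply Markov's inequality to this bound and to Theorem 3.4. Outside an event of probability $2\delta/3$,
$$\|FA-A^\dagger A\|_F^2\le9nd^2e^{-N/\Lambda}/\delta^2\le\epsilon^2. \qquad ∎$$

**Comparison to [8].** Kelner et al. keep one low-stretch tree and sample its cycles according to their stretch. Here the entering edge is uniform and the tree moves, so stretch never enters the analysis. This is why the method carries over to arbitrary gains.

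**Comparison to [1].** Li et al. use link-cut to adapt a sample to a new graph, and they average over samples. Here the graph is fixed, and each link-cut step supplies a direction in which to improve a single solution.

## 4 Link-Cut Steps on Gain Graphs

A circuit vector can have $\Omega(n)$ nonzeros, so it must be handled implicitly. Section 4.1 does this in exact arithmetic, and Section 4.2 in finite precision.

### 4.1 Exact Arithmetic

We use top trees [16]. They represent each tree of a dynamic forest by a binary hierarchy of *clusters*, of height $O(\log m)$, whose leaves are the edges. A cluster with two boundary vertices has a *cluster path* between them. Above the leaves, this path is either inherited from one child or is the concatenation of the paths of both children.

Linking, cutting, and *exposing* a given path as the path of the root cluster each take $O(\log m)$ time. Each is carried out by $O(\log m)$ splits and joins of root clusters.

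**Lemma 4.1 (Cost of a Step).** *Let $A$ be 2-sparse. After $O(m\log m)$ operations of setup, a link-cut step and the update $y\leftarrow(I-cc^\top)y$ together take $O(\log m)$ operations. The vector $y$ can be read out in $O(m)$ operations.*

*Proof.* Store the basis as a forest, with one extra column per tree. Keep the forest in top trees. Keep a second copy in Sleator–Tarjan trees [17], for connectivity queries and for medians of three vertices. Between steps, each tree of the second copy is rooted at an endpoint of its extra column, and that column is recorded at the root.

*Paths as columns.* For a forest path from $u$ to $v$, there is a unit vector $p$, unique up to sign, that is supported on the path and has $Ap$ vanishing at the interior vertices. Thus $Ap=\alpha\mathbf 1_u+\beta\mathbf 1_v$ with $\alpha\beta\neq0$. Each cluster with a path stores these two numbers.

Suppose that a join concatenates paths with $Ap=\alpha\mathbf 1_u+\beta\mathbf 1_v$ and $Ap'=\alpha'\mathbf 1_v+\beta'\mathbf 1_w$. With $r=\sqrt{\beta^2+\alpha'^2}$, set
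$$p''=\frac{\alpha'p-\beta p'}r,\qquad p^\perp=\frac{\beta p+\alpha'p'}r,\qquad\text{so that}\qquad Ap''=\frac{\alpha\alpha'}r\mathbf 1_u-\frac{\beta\beta'}r\mathbf 1_w.\tag{7}$$
Then $p''$ is the vector of the concatenated path. The gain of the column $Ap''$ is the product of the two gains.

*Storing $y$.* We store the coordinates of $y$ in an implicit orthonormal basis of $\mathbb R^m$, initially the standard one. A concatenating join replaces $p,p'$ by $p'',p^\perp$, which rotates two stored coordinates. The matching split undoes this rotation. Other joins and splits change no coordinate.

The vector of a root cluster's path always belongs to the current orthonormal basis. So once a path is exposed, reading $\langle p,y\rangle$ or adding a multiple of $p$ to $y$ touches one stored number. To identify $p$ across different exposures, we normalize the sign of $Ap$ at one endpoint.

We can also sample an edge $e'$ with probability $p_{e'}^2$. Descend the hierarchy, and at each concatenation choose a child according to the squared coefficients of $p''$ in (7). Undoing all rotations recovers $y$ in $O(m)$ operations.

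*Finding the circuit vector.* The entering column $e$ meets at most two trees. On all other components $c$ vanishes, because their blocks of $A_T$ are invertible. Let $U$ be the set of endpoints of $e$ and of the extra columns of the trees it meets, so $|U|\le6$.

Repeatedly remove leaves outside $U$ from these trees. The equation $Ac=0$ at each removed leaf forces $c$ to vanish on its edge. Call the vertices of $U$ and the remaining branch vertices *key vertices*. They divide the remaining forest into $O(1)$ edge-disjoint paths, which $O(1)$ median queries identify.

On each such path, the equations at the interior vertices force $c$ to be a multiple of the path vector $p$. Form a matrix $\widetilde A$ whose rows are the key vertices. Its columns are $e$, the extra columns, and the vectors $Ap$. This is a 2-sparse matrix of constant size, with one more column than rows and a one-dimensional kernel.

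A unit kernel vector of $\widetilde A$ expresses $c$ as a combination of $O(1)$ unit vectors with disjoint supports. Hence $O(1)$ exposures suffice to compute $\langle c,y\rangle$, update $y$ and sample $e'$.

*Restoring the forest.* Cut $e'$ if it is a forest edge. Then go through $e$ and the affected extra columns, omitting $e'$, and link each one that joins two different trees. Since $T+e-e'$ is a basis, exactly one unlinked column remains in each affected tree. It becomes that tree's extra column. ∎

**Theorem 4.2 (Main Theorem).** *Let $A\in\mathbb R^{n\times m}$ be 2-sparse, of any rank, and let $\epsilon,\delta\in(0,\frac12)$. Using*
$$O\big(m\log^2m\,\log(m/(\epsilon\delta))\big)$$
*exact arithmetic operations, one can build a linear map $F$ such that $F$ and $F^\top$ can each be applied within the same bound. With probability at least $1-\delta$, the following hold for all $b\in\operatorname{range}(A)$ and all $z\in\mathbb R^m$.*

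1. *Minimum norm: $AFb=b$ and $\|Fb-A^\dagger b\|\le\epsilon\|A^\dagger b\|$.*
2. *Least squares: $\|A^\top F^\top z-z\|^2\le(1+\epsilon^2)\min_x\|A^\top x-z\|^2$.*
3. *Systems in $M=AA^\top$: $\|F^\top Fb-M^\dagger b\|_M\le\epsilon^2\|M^\dagger b\|_M$, where $\|x\|_M=\|A^\top x\|$.*

*Proof.* Apply Lemma 2.1 and then Algorithm 1, and let $F$ ignore the deleted rows. These rows are combinations of the others, so the conclusions of Theorem 3.5 hold for the original $A$.

To apply $F$, compute $Hb$ by Lemma 2.1 and replay the record using Lemma 4.1. To apply $F^\top$, replay the record backwards from the final basis and then apply $H^\top$. A reversed step has the same circuit vector up to sign, because $(T+e-e')+e'=T+e$. There are $O(m\log m\,\log(m/(\epsilon\delta)))$ steps, which gives the operation count.

Let $E=FA-A^\dagger A$, and suppose that $\|E\|\le\epsilon$. Since $AE=0$ and $E\Pi=0$, we have $E=\Pi E(I-\Pi)$. Put $y^*=A^\dagger b=A^\top M^\dagger b$. Then
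$$Fb=y^*+Ey^*,\qquad A^\top F^\top z-z=-\Pi z+E^\top\Pi z,\qquad A^\top F^\top Fb=y^*+E^\top Ey^* .$$
The first identity gives part 1, and the third gives part 3. In the second, the two terms are orthogonal and $\|\Pi z\|$ is the optimal residual, which gives part 2. ∎

### 4.2 Finite Precision

Exact arithmetic could hide a large cost when the condition number is exponential. For projections, we show that the only numerically delicate quantities are the cycle gains. Say that $A$ has *gap* $\eta\in(0,1]$ if every oriented cycle satisfies $\gamma(C)=1$ or $|\gamma(C)-1|\ge\eta$.

**Theorem 4.3 (Bit Complexity).** *Let $A$ be 2-sparse with a known gap $\eta$, let $A$ and $z$ have integer entries of at most $L$ bits, and let $\epsilon,\delta\in(0,\frac12)$. Using*
$$m\cdot\operatorname{poly}\big(L,\log(m/(\epsilon\delta\eta))\big)$$
*bit operations, one can compute $\tilde y$ such that $\|\tilde y-A^\dagger Az\|\le\epsilon\|z\|$ with probability at least $1-\delta$. If the entries of $A$ are bounded by a constant, one may take $\eta=m^{-O(1)}$.*

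*Proof.* Assume $z\ne0$, so that $\|z\|\ge1$. We have $W_Nz-A^\dagger Az=W_N\Pi z$. By Fact 2.3 and Theorem 3.4, the exact walk attains error $\epsilon\|z\|/2$ with probability $1-\delta/2$ in a total of $N'=O(m\log m\,\log(m/(\epsilon\delta)))$ steps.

We simulate this walk. The column entries of clusters are kept in floating point with $q$-bit mantissas. The coordinates of $y$ are kept in fixed point with $q$ fractional bits. Consecutive entries of a path vector differ by a factor of at most $2^L$, so exponents of $O(\log(mL/\eta))$ bits suffice.

*Clusters.* The formula for $Ap''$ in (7) involves no cancellation. A join multiplies the relative errors of its children by at most a constant and adds $O(2^{-q})$. The hierarchy has logarithmic height, and each cluster is computed from its children. Thus at all times every column entry and rotation coefficient has relative error at most $\xi=m^{O(1)}2^{-q}$.

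*Cycle gains.* A gain computed to relative error $O(\xi)$, with $\xi$ sufficiently small compared with $\eta$, tells us whether $\gamma(C)=1$. This decides the tests in Lemma 2.1, since an edge is orthogonal to $\phi$ exactly when its fundamental cycle has gain 1. If $\gamma(C)\ne1$, then $|\gamma(C)|/|1-\gamma(C)|\le1+1/\eta$, so we obtain $1-\gamma(C)$ to relative error $O(\xi/\eta)$.

*Circuit vectors.* By Cramer's rule, a kernel vector of $\widetilde A$ consists of its signed maximal minors. Each is the determinant of a square 2-sparse matrix. It vanishes if some component has unequal numbers of rows and columns. Otherwise, expansion at the leaves writes it, up to sign, as a product of entries and one factor $1-\gamma(C)$ for each cycle.

The cycles of $\widetilde A$ correspond to cycles of $A$ with the same gains. So the zero coefficients of the unit kernel vector are found exactly, and the others have relative error $O(\xi/\eta)$. We never sample a piece with a zero coefficient, so the simulated set $T$ is always a basis.

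*Total error.* With $q$-bit random numbers, each transition has total variation error $O(\xi\eta^{-1}\log m)$. We can therefore couple the simulation to the exact walk so that they make the same exchanges, except with probability $O(N'\xi\eta^{-1}\log m)$.

Interpret the stored coordinates in the exact orthonormal basis of the current hierarchy. As long as the represented vector has norm at most $2\|z\|$, each computed rotation perturbs it by $O(\xi)\|z\|$. A whole step therefore applies $I-cc^\top$ with error $O(\xi\eta^{-1}\log m)\|z\|$. The exact steps are contractions, so these errors only add. Including setup and readout, the total is $O(N'\xi\eta^{-1}\log m)\|z\|$.

Taking $q=O(\log(m/(\epsilon\delta\eta)))$ makes the coupling failure at most $\delta/2$ and the error at most $\epsilon\|z\|/2$. It also maintains the norm bound by induction.

*Bounded entries.* If the entries are bounded by a constant, then $\gamma(C)=\pm\prod_ip_i^{k_i}$ for a fixed finite set of primes, with $|k_i|=O(m)$. Baker's theorem [18] gives a computable constant $C_0$, depending only on these primes, with the following property. For $X\ge2$ and integers $|k_i|\le X$, the sum $\sum_ik_i\log p_i$ is either zero or at least $X^{-C_0}$ in absolute value. Hence $A$ has gap $m^{-O(1)}$. ∎

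**Discussion.** Theorem 4.3 concerns the projection only. We claim no bit complexity bound for the map $F$ of Theorem 4.2, whose outputs can be exponentially large.

## 5 Applications

Both applications are in the arithmetic model. Since $Fb-A^\dagger b\in V$, part 1 of Theorem 4.2 gives, for all $b\in\operatorname{range}(A)$,
$$b^\top M^\dagger b\le\|Fb\|^2\le(1+\epsilon^2)\,b^\top M^\dagger b.\tag{8}$$

**Corollary 5.1 (Leverage Scores).** *For any 2-sparse $A$ with columns $A_e$, all scores $A_e^\top M^\dagger A_e$ can be computed to relative error $\epsilon$, with probability $1-1/m$, in $O(\epsilon^{-2}m\log^3m\,\log(m/\epsilon))$ operations.*

*Proof.* Following Spielman and Srivastava [19], take a Johnson–Lindenstrauss sign matrix $J$ with $O(\epsilon^{-2}\log m)$ rows. Compute $JF$ by applying $F^\top$ to each row of $J$, and output $\|JFA_e\|^2$. The claim follows from (8) after rescaling $\epsilon$ by a constant. ∎

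**Corollary 5.2 (Kemeny Constant).** *For a connected undirected graph with $m$ edges and arbitrary positive weights, the Kemeny constant $\kappa$ can be computed to relative error $\epsilon$, with probability $0.9$, in $O(\epsilon^{-2}m\log^2m\,\log(m/\epsilon))$ operations.*

*Proof.* Let $M$ be the normalized Laplacian, so $\kappa=\operatorname{Tr}M^\dagger$. It has a 2-sparse factor $A$, whose range is the orthogonal complement of the vector of square roots of the degrees. Project a random sign vector onto this range to get $b$. Then $b^\top M^\dagger b$ has mean $\kappa$ and variance at most $2\|M^\dagger\|_F^2\le2\kappa^2$. Average $\|Fb\|^2$ over $O(\epsilon^{-2})$ vectors, and apply (8) and Chebyshev's inequality. ∎

Corollary 5.2 removes the diameter and the running time of Wilson's algorithm from the bound of [1], while still working only with spanning trees. It does not improve on trace estimation [20] combined with the fastest Laplacian solvers.

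## 6 Related Work

**Solvers on Graphs.** The closest algorithm is that of [8], whose simple version takes $O(m\log^2n\log\log n\,\log(n/\epsilon))$ time. Faster solvers than ours exist for ordinary Laplacians [14]. The improvement in running time here is for general 2-sparse matrices, where the closest results are [3, 7]. Dynamic trees that carry gains appear in the generalized flow algorithms of Goldberg, Plotkin and Tardos [21].

**Random Bases and Projection Methods.** The link-cut chain was proposed as a spanning tree sampler in [9], and its mixing time was settled in [10]. The monotonicity of $v_k$ in Lemma 3.2 is the usual local-to-global argument for down-up walks [22, 23]. The bound on $\|\Pi HA\|_F$ is a standard property of volume sampling [24].

The update of $y$ is a randomized Kaczmarz step [25]. Determinantal sampling has been used to analyze such methods when the blocks are drawn independently [26, 27]. In our setting, consecutive bases differ in at most one column.

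## 7 Conclusion

A link-cut walk with one projection per step approximately solves every 2-sparse system in a nearly linear number of arithmetic operations, with no dependence on the entries. For integer entries bounded by a constant, it computes projections in nearly linear bit complexity. We have not run experiments. Two questions remain open: whether the factor $\log d$ in Theorem 3.1 can be removed for gain graphs, and whether Theorem 4.3 holds for polynomially bounded entries without a gap assumption.
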